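# Identifying Individual Energy Levels after a Perturbation in Dyson's Brownian-Motion Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how reliably the descendant of an energy level can be recognized when only a finite stretch of spectrum is recorded before and after a perturbation of strength $x$. The model is Dyson's stationary Brownian motion of $N$ levels on a circle, with any $\beta\ge1$. For a stretch of order $x^2$ levels, with $x\to\infty$ and $N/x^2\to\infty$, the conditional law of the offset between the two numberings becomes a discrete Gaussian whose width is set by the capacitance of a parallel-plate condenser. This gives the exact limiting success probability of the best identification rule. The same holds at the band centre of a GUE matrix under a GUE perturbation, with $N\to\infty$ taken first.

---

Random matrices describe both the spectra of complex quantum systems and their response to external fields. Suppose that $H$ is replaced by $H+XV$, that energies are measured in mean level spacings, and that $X$ is rescaled to a parameter $x$ for which level velocities have unit variance. The standard model for the old and new spectra is then Dyson's Brownian motion [1], observed at two times a distance $x^2$ apart [2].

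Some observables require a single level to be followed through the perturbation. For unitary symmetry, Smolyarenko and Simons [3,4] computed the shift distribution and the velocity correlation of such a level. They recognized its descendant by counting from the bottom of the spectrum. An observer who records only a finite stretch of each spectrum cannot do this. How many levels must this observer see to tell which is which, and how often does the best guess succeed?

Three lines of work are close to this question. Fluctuations of a tagged level and of smooth linear statistics have been studied since the work of Spohn [5]; see [6] for a recent Gaussian limit for the tagged level. In the theory of rigidity [7], a hidden integer is recovered from infinitely many points by linear statistics of vanishing variance. For independently sampled pairs of points on a line, Fan, Wee and Yang [8] found that the posterior of an exact matching becomes local only after a global sorting. As far as we know, neither the conditional law of the labels given finitely many repelling levels nor the optimal probability of recovering them has been considered. We obtain both for strong perturbations.

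Fix $\beta\ge1$ and put $b(u)=(\pi/N)\cot(\pi u/N)$. Let $N$ levels on a circle of length $N$ obey
$$
d\epsilon_i=dW_i+\frac\beta2\sum_{j\ne i}b(\epsilon_i-\epsilon_j)\,dr, \tag{1}
$$
where the $W_i$ are independent standard Brownian motions. The process starts from its reversible law $\Pi\propto\prod_{i<j}|\sin(\pi(\epsilon_i-\epsilon_j)/N)|^\beta$. The values $\beta=1,2,4$ give the three circular ensembles. Levels never collide [9], and we unroll them onto the line by $\epsilon_{i+N}=\epsilon_i+N$. Write $t=x^2$, $\epsilon=\epsilon(0)$ and $\tilde\epsilon=\epsilon(t)$.

The observer receives the unlabelled sets $D=(\epsilon\cap J,\tilde\epsilon\cap J)$, where $J=[-L,L]$ and $L<N/2$. Since order is preserved, all descendants are fixed by one integer,
$$
Q=\sum_{i\in\mathbb Z}\big[\theta(\tilde\epsilon_i)-\theta(\epsilon_i)\big],\qquad \theta=\mathbf 1_{(0,\infty)}. \tag{2}
$$
Up to sign, this is the difference of level counts whose unconditional law is computed in [3] for $\beta=2$. The best rule guesses $Q$ correctly with probability $P_{\rm opt}=\mathbb E\max_q\mathbb P(Q=q\mid D)$.

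Set $a=\pi\beta t/2$ and
$$
G(u)=\frac1{\beta\pi^2}\log\Big(1+\frac{a^2}{u^2}\Big),\qquad v=\min_\mu\iint G(u-u')\,d\mu(u)\,d\mu(u'), \tag{3}
$$
where $\mu$ ranges over probability measures on $J$. The number $v$ depends only on $\beta$ and $L/x^2$. Let $\mu_*$ be the minimizer and $M_*$ its distribution function, and define the observable
$$
\hat Q=\sum_{\tilde\epsilon_i\in J}(\theta-M_*)(\tilde\epsilon_i)-\sum_{\epsilon_i\in J}(\theta-M_*)(\epsilon_i). \tag{4}
$$

**Theorem.** *Fix $\beta\ge1$ and $\lambda>0$. In the model (1), let $L=\lambda x^2$, $x\to\infty$ and $N/x^2\to\infty$. Then*
$$
\mathbb E\sum_{q\in\mathbb Z}\left|\,\mathbb P(Q=q\mid D)-\frac{e^{-(q-\hat Q)^2/2v}}{\sum_{n\in\mathbb Z}e^{-(n-\hat Q)^2/2v}}\right|\longrightarrow0, \tag{5}
$$
$$
P_{\rm opt}\longrightarrow\operatorname{erf}\frac1{\sqrt{8v}} . \tag{6}
$$
*Rounding $\hat Q$ to the nearest integer attains the limit (6). Explicitly, $v=2\gamma/\beta\pi^2$, and $\mu_*$ is the law of $u(\vartheta)$ for a uniform angle $\vartheta$, where $\gamma>0$ is determined by*
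$$
u(\vartheta)=a\sum_{n\ge1}\frac{\sin n\vartheta}{\sinh n\gamma},\qquad \max_\vartheta u(\vartheta)=L. \tag{7}
$$

Five comments precede the proof.

(i) Problem (3) describes a planar condenser with plates of length $2L$ at distance $a$, and (7) is its classical solution [10]. The Jacobi zeta function of nome $e^{-\gamma}=e^{-\pi\mathsf K'/\mathsf K}$ is real on the real axis and satisfies $Z(z+2i\mathsf K')=Z(z)-i\pi/\mathsf K$. It has one simple pole in the cylinder $0<\operatorname{Im}z<2\mathsf K'$, taken modulo $2\mathsf K$. By the argument principle, $(a\mathsf K/\pi)Z$ maps this cylinder conformally onto the exterior of two such plates. On the cylinder the equilibrium charge is uniform and has Green energy $\gamma$. The Fourier series of $Z$ gives (7).

(ii) $P_{\rm opt}$ increases with $L$, and the right side of (6) increases continuously from $0$ to $1$. Their difference therefore tends to zero uniformly in $0<L<N/2$. Thus, when $x\to\infty$ and $N/x^2\to\infty$, reliable identification is possible exactly when $L/x^2\to\infty$. For $\beta=2$ and $\gamma=1$, a stretch of about $5.9\,x^2$ levels gives a success probability of about $0.88$.

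(iii) For all $N$, $x$ and $L<N/2$ one has $P_{\rm opt}\ge1-2x^2/L$. This elementary bound is a finite version of the rigidity argument [7] and of the regularization in [3].

(iv) For $\beta=2$, (5) and (6) also hold for $H$ and $(H+XV)/\sqrt{1+X^2}$, provided $N\to\infty$ before $x\to\infty$. Here $H$ and $V$ are independent GUE matrices with entries of variance $N/\pi^2$, and $1+X^2=e^{\pi^2x^2/N}$.

(v) The asymptotic normality of $Q-\hat Q$ is a result of a known kind [5,11], and discrete Gaussians are familiar from filling fractions in multi-cut ensembles [12]. What is new in (5) is the conditioning on every recorded position. In the limit, the two patterns of spacings contain no information about $Q$ beyond the single number $\hat Q$.

The proof compares two ways of moving the perturbed levels in $J$ by one mean spacing relative to the unperturbed ones. A smooth deformation along the condenser potential multiplies probabilities by a Gaussian factor. A rigid translation cannot be detected in the unlabelled data. Performing the first and undoing the second fixes $D$ and effectively changes $Q$ by one.

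We use three standard inputs. Below, $|u|$ is distance on the circle, functions of a configuration are symmetric, and constants $C$ are independent of $N$ and $t$.

First, let $\nu=\sum_{i=1}^N\delta_{\epsilon_i}-du$ and $h(u)=\nu((0,u])$. The number-variance bound of Najnudel and Virág [13, Theorem 1] reads
$$
\mathbb E\,[h(u)-h(u')]^2\le C\log(2+|u-u'|). \tag{8}
$$

Second, the generator $\mathcal A$ of (1) has eigenfunctions that span the symmetric trigonometric polynomials [14]. They are indexed by integers $\kappa_1\ge\dots\ge\kappa_N$ and are homogeneous of degree $|\kappa|=\sum\kappa_i$ in the variables $e^{2\pi i\epsilon_j/N}$. The eigenvalues of $-\mathcal A$ are
$$
E_\kappa=\frac{2\pi^2}{N^2}\Big[\sum_i\kappa_i^2+\frac\beta2\sum_{i<j}(\kappa_i-\kappa_j)\Big]\ \ge\ \frac{\beta\pi^2}2\operatorname{dist}\Big(\frac{|\kappa|}N,\mathbb Z\Big). \tag{9}
$$
The inequality follows from $\sum_j|\kappa_j-\kappa_i|\ge\big||\kappa|-N\kappa_i\big|$, summed over $i$.

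Third, with $w=-b'\ge b^2$, direct differentiation gives
$$
\Gamma(g):=\mathcal A|\nabla g|^2-2\nabla g\cdot\nabla\mathcal Ag=\sum_{i,j}(\partial_i\partial_jg)^2+\beta\sum_{i<j}w(\epsilon_i-\epsilon_j)(\partial_ig-\partial_jg)^2. \tag{10}
$$
Since $\Gamma\ge0$, the semigroup $P_s=e^{s\mathcal A}$ satisfies the gradient and log-Harnack inequalities [15]
$$
|\nabla P_sg|^2\le\frac{\sup g^2}{s},\qquad P_sg(y)\le\log P_se^g(y')+\frac{\|y-y'\|^2}{2s}, \tag{11}
$$
where $\|\cdot\|$ is the Euclidean norm on ordered configurations. The usual interpolation proofs apply to trigonometric polynomials and extend by approximation.

We begin with the error of a linear estimate. For an integrable function $m$ supported in $(-N/2,N/2)$, with primitive $M$, put
$$
R[m]=\sum_{i\in\mathbb Z}[M(\tilde\epsilon_i)-M(\epsilon_i)].
$$
In particular $R:=R[\mu_*]=Q-\hat Q$. Let $k_n=2\pi n/N$ and $p_n=\sum_{j=1}^Ne^{ik_n\epsilon_j}$. Different Fourier modes are orthogonal by translation invariance, and the centre of mass is Brownian, so
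$$
\mathbb ER[m]^2=\frac tN\,\hat m(0)^2+\sum_{n\ne0}\frac{|\hat m(k_n)|^2}{(2\pi n)^2}\,\mathbb E|\tilde p_n-p_n|^2 .
$$
Reversibility gives $\mathbb E|\tilde p_n-p_n|^2\le t\,\mathbb E|\nabla p_n|^2=tNk_n^2$. Hence
$$
\mathbb ER[m]^2\le t\int m^2. \tag{12}
$$
With $m$ uniform on $J$, Chebyshev's inequality proves (iii).

For $0<|n|\le N/2$, comparing (9) with the Dirichlet form $Nk_n^2/2$ of $p_n$ gives $\mathbb E|p_n|^2\le4|n|/\beta$. For the other modes, average the identity
$$
\mathbb Eh(u)^2=\sum_{n\neq0}(\pi n)^{-2}\sin^2(k_nu/2)\,\mathbb E|p_n|^2
$$
over $0\le u\le2$. By (8), $\sum_{|n|>N/2}n^{-2}\mathbb E|p_n|^2\le C$.

Let $G_N$ be the $N$-periodization of $G$, with energy $\mathcal E(m)=N^{-1}\sum_n\hat G(k_n)|\hat m(k_n)|^2$. The transform $\hat G(k)=2(1-e^{-a|k|})/\beta\pi|k|$ is comparable to $\min(t,1/|k|)$. We obtain, with $C$ depending only on $\beta$,
$$
\mathbb ER[m]^2\le C\,\mathcal E(m)+C\sup_{|k|\ge\pi}|\hat m(k)|^2. \tag{13}
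$$

This lets us replace $\mu_*$ by a smooth charge whose potential is exactly constant near $J$. Fix $0<\zeta<1$, and let $\mu_0$ minimize $\mathcal E$ among probability measures on $|u|\le L+2\zeta t$. The kernel $G_N$ is a multiple of the Green function of a half-cylinder, so $G_N*\mu_0$ equals the minimum $v_0$ on this whole interval [16]. Convolve $\mu_0$ with a smooth probability density of fixed shape supported in $[-\zeta t,\zeta t]$, and call the result $\mu$. Then $G_N*\mu=v_0$ for $|u|\le L+\zeta t$, and $\mathcal E(\mu)\le v_0$.

We have $0\le G_N-G\le Ct^2/N^2$ on $[-N/2,N/2]$. Also, dilating $u$ by a factor $1+O(\zeta)$ changes $G(u)$ by $O(\zeta)$. Thus $v_0$ and $\mathcal E(\mu)$ both equal $v+O(\zeta)+o(1)$, and
$$
\mathcal E(\mu-\mu_*)=\mathcal E(\mu)-2v_0+\mathcal E(\mu_*)=O(\zeta)+o(1).
$$
By (7), $\mu_*$ has a density of fixed shape on the scale $t$. The Riemann–Lebesgue lemma and the smoothness of $\mu$ therefore dispose of the last term in (13) for $m=\mu-\mu_*$.

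Let $f$ be the periodic mean-zero primitive of $\mu-1/N$, and put $R_0=\tilde\nu(f)-\nu(f)$. It differs from $R[\mu]$ by a centred variable of variance $t/N$. From now on constants may depend on $\zeta$, but in every error term they multiply quantities tending to zero. We may thus let $\zeta\to0$ so slowly that all these errors still vanish, while
$$
v_0\to v,\qquad\mathcal E(\mu)\to v,\qquad\mathbb E(R-R_0)^2\to0. \tag{14}
$$

We next construct the smooth deformation. Let $\mathcal H$ and $\Lambda$ be the Fourier multipliers $-i\operatorname{sgn}k$ and $\beta\pi|k|/2$. For $0\le r\le t$ define
$$
f_r=e^{-r\Lambda}f,\qquad\varphi_r=-\frac{\mathcal Hf_r}{\beta\pi},\qquad\psi=\varphi_0-\varphi_t=\frac12\Big(G_N*\mu-\frac tN\Big).
$$
Then $\beta\pi\mathcal H\varphi_r=f_r$ and $f_r'=2\Lambda\varphi_r$. With $\rho(u)=t+|u|$,
$$
|\varphi_r^{(j)}|+|f_r^{(j)}|\le C\rho^{-j}\quad(1\le j\le4),\qquad|\psi|\le C\Big(\frac{t^2}{\rho^2}+\frac tN\Big). \tag{15}
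$$
For $|u|\le Ct$ these bounds follow from the rapid decay of $\hat\mu$ on the scale $1/t$. For larger $|u|$, note that $f_r'+1/N$ and $\varphi_r'$ are multiples of the imaginary and real parts of $b(\cdot+i\pi\beta r/2)*\mu$, and that $G_N(u)\le Ct^2/|u|^2$.

Write $\partial_\varphi=\sum_i\varphi(\epsilon_i)\partial_i$, and let $\tilde\partial_\varphi$ act in the same way on $\tilde\epsilon$. The first main estimate is that, for every smooth $F(\epsilon,\tilde\epsilon)$,
$$
\big|\mathbb E[\mathcal VF]-\mathbb E[R_0F]\big|\le Ct^{-1/4}\sup|F|,\qquad\mathcal V=\tilde\partial_\psi-\partial_\psi . \tag{16}
$$
No derivative of $F$ appears on the right, so $F$ may depend on arbitrarily fine details of both spectra. The proof has a static part, which is the usual loop equation [17], and a dynamic part, in which $\Lambda$ plays the same role as in homogenization of Dyson's motion [18].

For the static part, suppose $|\varphi^{(j)}|\le C\rho^{-j}$ for $j=1,2,3$. The adjoint of $\partial_\varphi$ in $L^2(\Pi)$ is $S_\varphi-\partial_\varphi$, where
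$$
\begin{aligned}
S_\varphi&=-\sum_i\varphi'(\epsilon_i)-\beta\sum_{i\ne j}\varphi(\epsilon_i)\,b(\epsilon_i-\epsilon_j)\\
&=\beta\pi\,\nu(\mathcal H\varphi)+\Big(\frac\beta2-1\Big)\nu(\varphi')-\frac\beta2\iint K_0\,d\nu\,d\nu
\end{aligned}
$$
and $K_0(u,u')=[\varphi(u)-\varphi(u')]\,b(u-u')$. Let $\rho_-\le\rho_+$ be the two numbers $\rho(u),\rho(u')$. Then
$$
|\partial_u\partial_{u'}K_0|\le C\rho_-^{-1}\rho_+^{-2}+C\rho_+^{-3}\log(2\rho_+/t).
$$
This follows from Taylor's formula when $|u-u'|\le\rho_+/2$, and from direct differentiation otherwise. Integrating by parts with $d\nu=dh$ and using (8) gives
$$
\mathbb E\,|S_\varphi-\beta\pi\,\nu(\mathcal H\varphi)|\le Ct^{-1}\log t. \tag{17}
$$

For the dynamic part, compute the commutator
$$
\mathcal C_\varphi:=[\mathcal A,\partial_\varphi]-\partial_{\Lambda\varphi}=\sum_i\varphi'(\epsilon_i)\partial_i^2+\sum_ie_i\partial_i ,
$$
$$
e_i=\tfrac12\varphi''(\epsilon_i)+\frac\beta2\Big[\sum_{j\ne i}K_1(\epsilon_i,\epsilon_j)-\mathrm{p.v.}\!\int K_1(\epsilon_i,u')\,du'\Big],
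$$
where $K_1(u,u')=\varphi'(u)b(u-u')+[\varphi(u)-\varphi(u')]w(u-u')$. Let $g$ be a trigonometric polynomial with $|g|\le1$, whose coefficients may depend on $\epsilon(0)$, and put $g_r=P_{t-r}g$. We claim that
$$
\int_0^{t/2}\mathbb E\,\big|\mathcal C_\varphi g_r(\epsilon(r))\big|\,dr\le Ct^{-1/4}. \tag{18}
$$
Here $\varphi$ may depend on $r$, subject to the same derivative bounds.

To prove (18), take $\ell=\sqrt t$ and an even smooth cutoff $\chi(u-u')$ on this scale, equal to $1$ up to distance $\ell/2$ and to $0$ beyond $\ell$. On its support, $K_1=[\varphi'(u)+\varphi'(u')]\,b(u-u')+O(\rho^{-2})$. In particular $\mathrm{p.v.}\int\chi K_1\,du'=O(\ell\rho^{-2})$. Separate the singular term by writing
$$
e_i=\frac\beta2\sum_{j\ne i}(\chi b)(\epsilon_i-\epsilon_j)\,[\varphi'(\epsilon_i)+\varphi'(\epsilon_j)]+e_i^* . \tag{19}
$$

Divide the circle into equal blocks of length between $\ell/8$ and $\ell/4$, with centres $u_n$. Let $N_n$ count the levels within $2\ell$ of $u_n$, and set $z_n=(\rho(u_n)/t)^{-1/8}$ and $\omega_n=z_n^7/t$. Note that $\sum_nz_n^j\le Ct/\ell$ for $j\ge9$.

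Let $u$ lie in block $n$, and let $d=|u'-u_n|\ge\ell/4$. Along the shorter arc from $u$ to $u'$ we have $|\varphi'|\le C\omega_n(1+d/t)^{7/8}$. Therefore
$$
\big|\partial_{u'}[(1-\chi)K_1]\big|\le C\omega_nd^{-2}(1+d/t)^{7/8},
$$
and the left side vanishes for $d<\ell/4$. Integration by parts gives $|e_i^*|\le C\omega_n\Xi_n$ for $\epsilon_i$ in block $n$, where
$$
\Xi_n=\frac{\ell+N_n}t+\int_{d\ge\ell/4}\frac{(1+d/t)^{7/8}}{d^2}\,|h(u')-h(u_n)|\,du' .
$$
By (8), $\mathbb E\,\Xi_n^2\le Ct^{-1}\log t$, and
$$
\mathbb E\max_nz_n^5N_n\le4\ell+\Big(\sum_nz_n^{10}\operatorname{Var}N_n\Big)^{1/2}\le C\ell .
$$
Since $\|e^*\|^2\le C(\max_nz_n^5N_n)\,t^{-2}\sum_nz_n^9\,\Xi_n^2$, the Cauchy–Schwarz inequality yields $\mathbb E\|e^*\|\le Ct^{-1}\sqrt{\log t}$.

The summand in (19) is antisymmetric in $i,j$, so it acts only on the differences $\partial_ig_r-\partial_jg_r$. Using (10) and $b^2\le w$, we get
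$$
|\mathcal C_\varphi g_r|\le C\Big(\sum_n\omega_n^2N_n^2\Big)^{1/2}\Gamma(g_r)^{1/2}+\|e^*\|\,|\nabla g_r| .
$$
Here $\mathbb E\sum_n\omega_n^2N_n^2\le C\ell/t$, and $|\nabla g_r|^2\le2/t$ by (11). Moreover, $\mathbb E\,\Gamma(g_r)(\epsilon(r))$ is the derivative of $\mathbb E|\nabla g_r|^2(\epsilon(r))$, so its integral over $[0,t/2]$ is at most $2/t$. One more use of Cauchy–Schwarz proves (18).

We can now prove (16). By Fejér approximation, assume that $F=\sum_lA_l(\epsilon)B_l(\tilde\epsilon)$ is a real trigonometric polynomial with $|F|\le1$. With scalar products in $L^2(\Pi)$, put
$$
Y(r)=\sum_l\langle P_rA_l,\partial_{\varphi_r}P_{t-r}B_l\rangle .
$$
Then $Y(t)=\mathbb E\,\tilde\partial_{\varphi_t}F$ and $Y(0)=\mathbb E[(S_{\varphi_0}-\partial_{\varphi_0})F]$. The derivative is $Y'(r)=\mathbb E\,\mathcal C_{\varphi_r}g_r(\epsilon(r))$ with $g=F(\epsilon,\cdot)$. By (18), $Y$ changes by $O(t^{-1/4})$ on $[0,t/2]$.

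On $[t/2,t]$, (17) allows us to replace $Y$, with error $O(t^{-1}\log t)$, by
$$
Y_1(r)=\sum_l\big\langle(\nu(f_r)-\partial_{\varphi_r})P_rA_l,P_{t-r}B_l\big\rangle .
$$
Using $f_r'=2\Lambda\varphi_r$ and $\mathcal A\,\nu(f_r)=-\frac12S_{f_r'}$, we find
$$
Y_1'(r)=\sum_l\Big\langle\Big(\mathcal C_{\varphi_r}+\tfrac12\big[S_{f_r'}-\beta\pi\,\nu(\mathcal Hf_r')\big]\Big)P_rA_l,P_{t-r}B_l\Big\rangle .
$$
The first term is controlled by (18) for the reversed process. The second is $O(t^{-2}\log t)$, by (17) applied to $tf_r'$. Altogether,
$$
\mathbb E[(\partial_{\varphi_0}+\tilde\partial_{\varphi_t})F]=\mathbb E[\nu(f)F]+O(t^{-1/4}).
$$
Exchanging the two spectra and subtracting proves (16).

Two consequences follow. The variable $\mathcal VR_0=\sum_i[(\psi f')(\epsilon_i)+(\psi f')(\tilde\epsilon_i)]$ has mean $\mathcal E(\mu)-t/N$. Since $|(\psi f')'|\le C\rho^{-2}$, (8) and (14) give $\mathcal VR_0\to v$ in $L^1$. With $F=e^{isR_0}$, (16) shows that $\frac d{ds}\mathbb Ee^{isR_0}=-sv\,\mathbb Ee^{isR_0}+o(1)$, locally uniformly in $s$. Hence
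$$
R\ \text{ converges in law to }\ \mathcal N(0,v). \tag{20}
$$

Next, let $T_s$ be the flow of $\mathcal V$, and put $v_1=v_0-t/N$ and $T=T_{1/v_1}$. For a fixed smooth compactly supported $\chi_1$, the function $U_s(y)=\chi_1(y+sv_1)e^{-sy-s^2v_1/2}$ satisfies $\partial_sU+yU-v_1\partial_yU=0$. Applying (16) to $(F\circ T_s)\,U_s(R_0)$ shows that the expectation of this product has $s$-derivative $o(1)\sup|F|$. Integrating up to $s=1/v_1$ and using (14),
$$
\mathbb E\big[(F\circ T)\,\chi_1(R+1)\,e^{-(R+1/2)/v}\big]=\mathbb E[F\chi_1(R)]+o(1)\sup|F| . \tag{21}
$$
This extends by approximation to all bounded measurable $F$. Since $\psi=v_1/2$ on the enlarged window, $T$ translates the unperturbed levels in $J$ by $-\frac12$ and the perturbed ones by $+\frac12$.

We turn to the rigid translation. Introduce a larger window $J_1=[-L_1,L_1]$, with $L_1=t\min\{t^{1/10},(N/t)^{1/2}\}$, and let $\xi=\epsilon\cap J_1$. The second main estimate is
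$$
\sup_{|F|\le1}\big|\mathbb EF(\xi,\tilde\epsilon)-\mathbb EF(\xi,\tilde\epsilon-1)\big|\longrightarrow0. \tag{22}
$$
Its proof combines (9), which makes slow modes nearly invariant under this translation, with a bound on the information that $\xi$ carries about $\epsilon(t/2)$.

While proving (22), we condition on $\xi$ having no level within $1/L_1$ of $\pm L_1$. This discards probability at most $2/L_1$ and at most doubles second moments. Divide $J_1$ into $\lceil L_1^{3/4}\rceil$ equal blocks. Let $\mathbf n$ be the vector of block counts, and let $\eta$ be the configuration outside $J_1$. Each count has mean $O(L_1^{1/4})$, so $\mathbf n$ has entropy at most $CL_1^{3/4}\log L_1$.

Given $\mathbf n$, the density of $(\xi,\eta)$ is a product of a function of $\xi$, a function of $\eta$, and $e^{\mathcal U}$. The interaction
$$
\mathcal U=\beta\iint\log|\sin(\pi(u-u')/N)|\,d\xi(u)\,d\eta(u')
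$$
is bounded for each $N$. Let $(\xi^*,\eta^*)$ be a conditionally independent copy given $\mathbf n$. The mutual information $I(\xi;\eta\mid\mathbf n)$ is at most the symmetrized relative entropy between the joint law and the product of its marginals. Thus
$$
I(\xi;\eta\mid\mathbf n)\le\mathbb E[\mathcal U(\xi,\eta)-\mathcal U(\xi,\eta^*)]=\frac\beta2\,\mathbb E\iint h_{\rm in}(u)\,h_{\rm out}(u')\,w(u-u')\,du\,du' .
$$
Here $h_{\rm in}$ and $h_{\rm out}$ are the primitives of $\xi-\xi^*$ and $\eta-\eta^*$ that vanish at $\pm L_1$. Let $p,p'$ be the distances of $u,u'$ from these endpoints. Then $w\le C(p+p')^{-2}$, and (8) bounds the last expression by
$$
C\int_{1/L_1}^{L_1}dp\int_0^\infty dp'\,\frac{\sqrt{\log(2+p)\log(2+p')}}{(p+p')^2}\le C\log^2L_1 .
$$

Resample the levels in $J_1$ given $(\eta,\mathbf n)$, and call the new full configuration $\epsilon^\circ$. Levels stay in their blocks, so $\mathbb E\|\epsilon-\epsilon^\circ\|^2\le CL_1^{3/2}$. The law of $\epsilon^\circ$ is at most $2\Pi$. Also $I(\xi;\epsilon^\circ)\le I(\xi;\eta,\mathbf n)\le CL_1^{3/4}\log L_1$. The log-Harnack inequality (11) and the variational formula for relative entropy now give, for every bounded $\Psi$,
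$$
\mathbb E\,\Psi(\xi,\epsilon(t/2))\le Ct^{9/10}+\log\mathbb E\int e^{\Psi(\xi,\cdot)}\,d\Pi . \tag{23}
$$

Let $\tau=e^{i\alpha}$, with $\alpha\in(-\pi,\pi]$, be the unitary operator of translation by $-1$ on $L^2(\Pi)$. It commutes with $\mathcal A$, and (9) says that $-\mathcal A\ge\beta\pi|\alpha|/4$. The difference in (22) equals $\mathbb E\,g_\xi(\epsilon(t/2))$, where $g_\xi=(1-\tau)P_{t/2}F(\xi,\cdot)$.

Fix $0<\delta<1$ and a smooth $0\le\chi_2\le1$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. The Fourier coefficients of $(1-e^{i\alpha})\chi_2(\alpha/\delta)$ are $\delta[\check\chi_2(\delta n)-\check\chi_2(\delta n-\delta)]$, and their absolute sum is at most $\delta\int|\check\chi_2'|$. Hence $\chi_2(\alpha/\delta)g_\xi$ is bounded pointwise by an absolute constant times $\delta$.

The remainder $g_\xi^*=[1-\chi_2(\alpha/\delta)]g_\xi$ has squared $L^2(\Pi)$ norm at most $4e^{-\beta\pi\delta t/4}$. Apply (23) to $\Psi=(\beta\pi\delta t/4)\,\mathbf 1\{|g_\xi^*|>\delta\}$. With Chebyshev's inequality this gives
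$$
\mathbb P\big(|g_\xi^*(\epsilon(t/2))|>\delta\big)\le\frac{Ct^{9/10}+\log(1+4\delta^{-2})}{\beta\pi\delta t/4}\longrightarrow0 .
$$
Since $|g_\xi|\le2$, the supremum in (22) is $O(\delta)+o(1)$. Letting $\delta\to0$ proves (22).

It remains to combine the two motions. Let $\sigma(\epsilon,\tilde\epsilon)=(\epsilon+\frac12,\tilde\epsilon-\frac12)$. The map $\sigma T$ acts on each spectrum by an increasing homeomorphism that fixes $J$ pointwise. It therefore preserves $D$ and the labelled sum (2).

Let $Q_1$ be the rounded estimate (4) built from the window $J_1$ and the uniform density $\mu_1$ on it. This is a function of $(\xi,\tilde\epsilon)$ without labels. Before rounding it equals $Q-R[\mu_1]$, and $\mathbb ER[\mu_1]^2\le t/2L_1\to0$ by (12).

By (15), $\sigma T$ moves unperturbed levels by $\frac12$ and perturbed levels by $-\frac12$, up to errors $O(t^2/\rho^2+t/N)$. The number of levels in $J_1$ is $2L_1(1+o(1))$ in probability. The displacement errors and the levels near $\pm L_1$ contribute $O(t/L_1)$ in mean to the change of $R[\mu_1]$. Thus $R[\mu_1]$ changes by $-1+o(1)$ in probability. With probability tending to one,
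$$
Q_1=Q,\qquad Q_1\circ\sigma T=Q+1. \tag{24}
$$

Fix $y_0\le y_1$. Take any $\Phi(D,q)$ with $|\Phi|\le1$ that vanishes for $|q-\hat Q|>y_0$. Apply (21) to $F=\Phi(D,Q_1)\circ\sigma$, with $0\le\chi_1\le1$ equal to $1$ on $[-y_1,y_1]$. By (24), the left side is $\mathbb E[\Phi(D,Q+1)e^{-(R+1/2)/v}]+o(1)$. Invariance under common translations, together with (22) and (24), gives $\mathbb EF=\mathbb E\,\Phi(D,Q)+o(1)$. Removing $\chi_1$ on the right costs at most $\mathbb P(|R|>y_1)$, which by (20) is negligible as $y_1\to\infty$.

Write $\pi_q=\mathbb P(Q=q\mid D)$. Taking the supremum over $\Phi$ yields
$$
\mathbb E\sum_{|q-\hat Q|\le y_0}\big|\pi_q-\pi_{q-1}\,e^{-(q-\hat Q-1/2)/v}\big|\longrightarrow0 . \tag{25}
$$
The exponential is the ratio of consecutive weights of the discrete Gaussian in (5). On the finitely many $q$ in this sum, $\pi_q$ is therefore proportional to those weights, up to $o(1)$ in $L^1$. The expected mass of $\pi$ outside this range is $\mathbb P(|R|>y_0)$. This mass and the tail of the discrete Gaussian are both small for large $y_0$, which proves (5).

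The discrete Gaussian is largest at the integer nearest to $\hat Q$. Hence $P_{\rm opt}=\mathbb P(|R|<\frac12)+o(1)$, and (20) gives (6). This completes the proof of the theorem.

For (iv), the two matrices are the values at times $0$ and $t$ of the stationary Hermitian Ornstein–Uhlenbeck process. At fixed $t$, the two-time correlation functions of its spectrum, and those of (1) with $\beta=2$, are determinantal. After conjugation, both kernels converge locally uniformly to the extended sine kernel [19], which is the kernel used in [3]. Hadamard's inequality and Scheffé's lemma then give convergence to a common limit, in total variation, on every bounded window.

The reversibility bound behind (12) also holds for the matrix process. In both models, the same rounded estimate on a window $[-L',L']$ therefore equals $Q$ with probability at least $1-2t/L'-o(1)$. Letting $N\to\infty$ and then $L'\to\infty$, the two laws of $(D,Q)$ merge in total variation. The left sides of (5) and (6) are Lipschitz in this distance, so (iv) follows.

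No determinantal formula entered the proof for the circular model, which is why it covers orthogonal and symplectic symmetry as well. We have made the passage to Gaussian Hamiltonians only for $\beta=2$. The finite-rank perturbations also considered in [3] are not described by (1) and are not covered here.
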